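\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{bm}
\usepackage{hyperref}

\newcommand{\eps}{\epsilon}
\newcommand{\f}{\bm{f}}
\newcommand{\y}{\bm{y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{A Short Proof of Privacy for Synthetic Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Synthetic control predicts a target time series from a weighted combination of $n$ donor time series, with weights fitted on $T_0$ early observations. Rho, Cummings, and Misra showed that the donors can be given differential privacy by output perturbation. Their argument centers on a gradient computation that bounds the sensitivity of the Ridge regression weights by $4T_0\sqrt{8+n}/\lambda$. In this work, we prove their privacy theorem, with the same algorithm and constants, without that computation: the weights always lie in a ball whose diameter is smaller than their bound. This also closes a gap in the original proof. A second short argument lowers the sensitivity to $4T_0/\lambda$, so the noise scale can be divided by $\sqrt{8+n}$. Finally, we show that the accompanying accuracy and objective perturbation theorems are false as stated, and we give a corrected accuracy bound for output perturbation.
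\end{abstract}

\section{Introduction}\label{s.intro}

Synthetic control \cite{AG03} estimates what would have happened to a treated unit by combining the records of untreated units, called donors. When the donors are patients or customers, the estimate should reveal little about any one of them. Differential privacy \cite{DMNS06} makes this requirement precise.

Rho, Cummings, and Misra \cite{RCM23} introduced differentially private synthetic control and identified what sets it apart from ordinary private regression. A donor is a \emph{feature} of the regression, so replacing one donor alters every sample. Their central theorem states that output perturbation is nevertheless private at an explicit noise scale. They approach it by comparing the gradients of the losses on two neighboring databases.

We show that no comparison of losses is needed. At that noise scale, it is enough to bound the size of the regression weights on a single database.

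\subsection{Our Contributions}\label{s.contributions}

Our main contribution is a short, self-contained proof of the privacy theorem for the output perturbation algorithm $DPSC_{out}$ \cite[Theorem 3.1]{RCM23}, restated here as Theorem \ref{thm.priv}(a).\footnote{All statement numbers and corrections refer to the arXiv version of \cite{RCM23}. We have not compared it with the conference and journal versions.} The whole proof is a three-sentence norm bound (Section \ref{s.sens}) and one comparison of densities (Section \ref{s.density}). It does not depend on any other result, here or elsewhere.

We then strengthen the theorem. Comparing both databases to the one in which the changed donor is deleted gives a sensitivity bound that is independent of $n$ (Lemma \ref{lem.free}). Hence the same privacy guarantee holds with less noise (Theorem \ref{thm.priv}(b)).

Three further theorems are announced alongside the privacy theorem in \cite{RCM23}: accuracy of $DPSC_{out}$, and privacy and accuracy of an objective perturbation algorithm $DPSC_{obj}$. We do not prove these as stated, because each has a counterexample (Propositions \ref{prop.acc} and \ref{prop.obj}). For $DPSC_{out}$, we prove the stated accuracy bound with its two noise expectations corrected, together with a second-moment refinement (Theorem \ref{thm.acc}). We do not repair $DPSC_{obj}$.

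\subsection{Related Work}\label{s.relwork}

\paragraph{Private Synthetic Control.}
The problem, the algorithm, and the statement of Theorem \ref{thm.priv}(a) are due to \cite{RCM23}, and theirs is the only earlier argument for it that we know. The two elementary estimates in our Lemma \ref{lem.ball} are standard. Both appear in \cite[Appendix D.4]{RCM23}, where they are used to analyze the accuracy of objective perturbation. Our observation is that they already imply the privacy theorem. The proof of Theorem \ref{thm.acc}(a) is a condensed form of their accuracy argument.

\paragraph{Differentially Private Empirical Risk Minimization.}
Calibrating noise to sensitivity is due to \cite{DMNS06}, and the Euclidean form of the Laplace Mechanism used here is from \cite{CMS11}. Section \ref{s.density} is the usual proof for this mechanism. Objective perturbation was analyzed in \cite{CMS11,KST12} under a bounded gradient hypothesis, which the unconstrained squared loss does not satisfy. Our lower bound in Section \ref{s.cost} is a packing argument in the style of \cite{HT10}.

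\paragraph{Stability of Ridge Regression.}
Comparing a regression to the one with a predictor left out is a known technique in high-dimensional statistics \cite{EBBLY13}, \cite[Section 4]{EK13}. Bounding a Ridge solution by comparing its objective value to that of zero is also standard; see \cite[Appendix A.3]{LNRWW17} for a use in privacy. Lemma \ref{lem.free} combines these two ideas.

\section{Model and Preliminaries}\label{s.prelims}

We recall the setting of \cite{RCM23}: the data (Section \ref{s.model}), the regression (Section \ref{s.sc}), and the privacy notion (Section \ref{s.dp}). For matrices, $\|\cdot\|_2$ is the spectral norm and $\|\cdot\|_F$ is the Frobenius norm.

\subsection{The Model}\label{s.model}

The donor matrix $X=(X_{pre},X_{post})\in[-1,1]^{n\times T}$ has one row per donor. The block $X_{pre}$ has $T_0$ columns, and $X_{post}$ has $L:=T-T_0$ columns. A \emph{database} is a pair $(X,\y_{pre})$, where $\y_{pre}\in[-1,1]^{T_0}$ holds the target's observations before the intervention. The privacy results assume nothing else.

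For accuracy, the data are noisy versions of fixed signals: $X=M+Z$ and $\y=\bm{m}+\bm{z}$. The entries of $Z$ and $\bm{z}$ are i.i.d.\ and bounded, with mean zero and variance $\sigma^2$. The signals have entries in $[-1,1]$ and satisfy $\bm{m}=M^\top\f$ for some $\f$ with $\|\f\|_1\le1$.\footnote{This relation is stated in \cite{RCM23} for $t\le T_0$, and is used in the accuracy proofs there for $t>T_0$ as well.} The error of a prediction $\hat{\y}\in\R^L$ is
\[
RMSE(\hat{\y})=\frac{1}{\sqrt L}\,\E\|\hat{\y}-\bm{m}_{post}\|_2 .
\]

\subsection{Synthetic Control}\label{s.sc}

For $\lambda>0$, the Ridge weights $\f^{reg}$ minimize
\[
J(\bm{h})=\|\y_{pre}-X_{pre}^\top\bm{h}\|_2^2+\frac{\lambda}{2}\|\bm{h}\|_2^2
\]
over $\bm{h}\in\R^n$. This is the objective of \cite{RCM23} multiplied by $T_0$. Setting the gradient to zero gives
\begin{equation}\label{eq.ridge}
\f^{reg}=A^{-1}X_{pre}\,\y_{pre},\qquad\text{where}\quad A=X_{pre}X_{pre}^\top+\frac{\lambda}{2}I .
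\end{equation}

\subsection{Differential Privacy}\label{s.dp}

Two databases are \emph{neighbors} if they share $\y_{pre}$ and their donor matrices agree outside one row. The \emph{sensitivity} $\Delta\f^{reg}$ is the supremum of $\|\f^{reg}(D)-\f^{reg}(D')\|_2$ over neighbors $D,D'$.

\begin{definition}[\cite{DMNS06}]
An algorithm $\mathcal M$ is $(\eps,\delta)$-differentially private if
$\Pr[\mathcal M(D)\in S]\le e^{\eps}\Pr[\mathcal M(D')\in S]+\delta$
for all neighbors $D,D'$ and all measurable sets $S$.
\end{definition}

We write $\mathrm{Lap}_d(a)$ for the distribution on $\R^d$ with density proportional to $\exp(-\|\bm{v}\|_2/a)$. We identify $n\times L$ matrices under the Frobenius norm with $\R^{nL}$.

\section{Differentially Private Synthetic Control (DPSC)}\label{s.algo}

In this section, we state the algorithm and its guarantees, and then compare our proof with the original one.

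\subsection{DPSC via Output Perturbation}

Algorithm \ref{alg.out} leaves the first noise scale $a$ as a parameter. Define
\[
a_0=\frac{4T_0}{\lambda\eps_1}\qquad\text{and}\qquad a_\star=\frac{4T_0\sqrt{8+n}}{\lambda\eps_1}.
\]
The choice $a=a_\star$ gives Algorithm 2 of \cite{RCM23}.\footnote{The pseudocode there calls the entries of $W$ i.i.d., but specifies the joint density proportional to $\exp(-\|W\|_F/b)$. We use the joint density, as does the analysis in \cite[Section 4.2]{RCM23}.}

\begin{algorithm}[tbh]
\caption{$DPSC_{out}(X,\y_{pre},\lambda,\eps_1,\eps_2)$ of \cite{RCM23}, with noise scale $a$}\label{alg.out}
\begin{algorithmic}
\State \textbf{Step 1: Noisy weights}
\State Draw $\bm{v}\sim\mathrm{Lap}_n(a)$ and set $\f^{out}=\f^{reg}+\bm{v}$
\State \textbf{Step 2: Noisy prediction}
\State Independently draw $W\sim\mathrm{Lap}_{nL}(b)$, where $b=2\sqrt L/\eps_2$, and set $\tilde X_{post}=X_{post}+W$
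\State Return $\y^{out}=\tilde X_{post}^\top\f^{out}$
\end{algorithmic}
\end{algorithm}

Part (a) of the next theorem is the main theorem. The two theorems below are proved in Sections \ref{s.privacy} and \ref{s.accuracy}, respectively.

\begin{theorem}\label{thm.priv}
Let $\lambda,\eps_1,\eps_2>0$.
\begin{enumerate}
\item[(a)] With $a=a_\star$, Algorithm \ref{alg.out} satisfies $(\eps_1+\eps_2,0)$-differential privacy, even if $\f^{out}$ and $\tilde X_{post}$ are also released.
\item[(b)] The same conclusion holds for every $a\ge a_0$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm.acc}
Suppose that $\|\f^{reg}\|_\infty\le\psi$ almost surely, and let $\rho=\E\|\f^{reg}-\f\|_2$. For every $a>0$,
\begin{align*}
\text{(a)}\quad RMSE(\y^{out})&\le\frac{\|M_{post}\|_2}{\sqrt L}\,(\rho+na)
+\Big(\sigma\sqrt n+\frac{2nL}{\eps_2}\Big)\big(\sqrt n\,\psi+na\big),\\
\text{(b)}\quad RMSE(\y^{out})&\le\frac{\|M_{post}\|_2}{\sqrt L}\,\rho+\frac{\|M_{post}\|_F}{\sqrt L}\,a\sqrt{n+1}
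+\Big(\sigma\sqrt n+\frac{2nL+1}{\eps_2}\Big)\big(\psi+a\sqrt{n+1}\big).
\end{align*}
\end{theorem}

\subsection{Comparison with the Original Proof}\label{s.comparison}

The sensitivity bound in \cite{RCM23} is derived from three lemmas. The first is a perturbation lemma for strongly convex minimization from \cite{CMS11}, and the second is strong convexity of the Ridge objective. The third, their Lemma 4.5, contains most of the work. It expands the difference of two neighboring losses, differentiates it coordinate by coordinate, and bounds the norm of the gradient by $4\sqrt{8+n}$. Our Lemma \ref{lem.ball} replaces all three.

The replacement also removes a gap. The gradient bound is derived at points $\bm{h}$ with $\|\bm{h}\|_1\le1$. The model imposes this condition on the true weights $\f$, but the algorithm minimizes over all of $\R^n$, where the gradient is unbounded. For example, take $n=1$ and $\y_{pre}=\bm{0}$, and change the donor from all zeros to all ones. The difference of the normalized losses is then $h^2$. Our proof needs no assumption on the weights.

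\section{Privacy Guarantees of $DPSC_{out}$}\label{s.privacy}

We prove Theorem \ref{thm.priv}(a) in Sections \ref{s.sens} and \ref{s.density}. Section \ref{s.ndepend} is needed only for part (b).

\subsection{Sensitivity of $\f^{reg}$}\label{s.sens}

\begin{lemma}\label{lem.ball}
Every database satisfies $\|\f^{reg}\|_2\le 2T_0\sqrt n/\lambda$. Hence $\Delta\f^{reg}\le4T_0\sqrt n/\lambda$.
\end{lemma}

\begin{proof}
Each of the $n$ entries of $X_{pre}\,\y_{pre}$ is a sum of $T_0$ numbers in $[-1,1]$, so $\|X_{pre}\,\y_{pre}\|_2\le T_0\sqrt n$. Since $X_{pre}X_{pre}^\top$ is positive semidefinite, $\|A^{-1}\|_2\le2/\lambda$. Equation \eqref{eq.ridge} now gives the first claim, and the triangle inequality gives the second.
\end{proof}

\subsection{Privacy of $\f^{out}$, $\tilde X_{post}$, and $\y^{out}$}\label{s.density}

\begin{proof}[Proof of Theorem \ref{thm.priv}(a)]
Up to a factor that does not depend on the data, the density of $(\f^{out},\tilde X_{post})$ at a point $(\bm{h},H)$ is
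\[
\exp\Big(-\frac{\|\bm{h}-\f^{reg}\|_2}{a}-\frac{\|H-X_{post}\|_F}{b}\Big).
\]
Replace the database by a neighbor. By Lemma \ref{lem.ball}, $\f^{reg}$ moves by at most $4T_0\sqrt n/\lambda\le a\eps_1$. At most $L$ entries of $X_{post}$ change, each by at most $2$, so $X_{post}$ moves by at most $2\sqrt L=b\eps_2$. By the triangle inequality, the density changes by a factor of at most $e^{\eps_1+\eps_2}$ at every point. Integrating gives the same bound for every event determined by $(\f^{out},\tilde X_{post})$, and this pair determines $\y^{out}$.
\end{proof}

\subsection{Dependence on $n$}\label{s.ndepend}

Lemma \ref{lem.ball} measures the weights of both databases from the origin, and never uses that only one row changes. Measuring from a closer common point removes the factor $\sqrt n$.

\begin{lemma}\label{lem.free}
For every $n\geq 1$,
\[
\frac{4T_0}{\lambda+2T_0}\le\Delta\f^{reg}\le\frac{4T_0}{\lambda}.
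\]
\end{lemma}

\begin{proof}
Consider neighbors that differ in row $i$, and let $\bm{g}$ minimize $J$ subject to $g_i=0$. This problem does not involve row $i$, so $\bm{g}$ is the same for both databases. It therefore suffices to show that $\|\f^{reg}-\bm{g}\|_2\le2T_0/\lambda$ for each of them.

The residual $\bm{r}=\y_{pre}-X_{pre}^\top\bm{g}$ satisfies $\|\bm{r}\|_2^2\le J(\bm{g})\le J(\bm{0})\le T_0$. By Equation \eqref{eq.ridge},
\[
A(\f^{reg}-\bm{g})=X_{pre}\,\bm{r}-\frac{\lambda}{2}\bm{g}=-\frac12\nabla J(\bm{g}).
\]
Every coordinate $j\ne i$ of this vector vanishes, by the optimality of $\bm{g}$. Coordinate $i$ is the inner product of $\bm{r}$ with row $i$ of $X_{pre}$, which has absolute value at most $T_0$ by Cauchy--Schwarz. Thus $\|\f^{reg}-\bm{g}\|_2\le T_0\|A^{-1}\|_2\le2T_0/\lambda$.

For the lower bound, let $\y_{pre}$ be all ones, let the first row of $X_{pre}$ be $\pm\y_{pre}^\top$, and let the other rows be zero. The first coordinate of $\f^{reg}$ is then $\pm T_0/(T_0+\lambda/2)$.
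\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.priv}(b)]
Section \ref{s.density} used the value of $a$ only through $\Delta\f^{reg}\le a\eps_1$. By Lemma \ref{lem.free}, this holds for all $a\ge a_0$.
\end{proof}

\begin{remark}
Lemma 4.7 of \cite{RCM23} asserts that $\Delta\f^{reg}=\Omega(\sqrt n)$, using an example with $T_0=n$ and $\lambda=2T_0$. For these parameters, Lemma \ref{lem.free} gives $\Delta\f^{reg}\le2$. The discrepancy arises because the example is computed with $X_{pre}X_{pre}^\top+I$, whereas $\lambda=2T_0$ gives $A=X_{pre}X_{pre}^\top+T_0I$.
\end{remark}

\section{Accuracy Guarantees of $DPSC_{out}$}\label{s.accuracy}

We first prove Theorem \ref{thm.acc}, and then show that the bound stated in \cite{RCM23} does need correction.

\subsection{Accuracy of the prediction $\y^{out}$}

Let $\bm{u}\sim\mathrm{Lap}_d(a)$. In polar coordinates, its direction is uniform and its length has density proportional to $r^{d-1}e^{-r/a}$. Hence $\bm{u}$ has mean zero, and
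\begin{equation}\label{eq.moments}
\E\|\bm{u}\|_2=da,\qquad \E\|\bm{u}\|_2^2=d(d+1)a^2,\qquad \E[\bm{u}\bm{u}^\top]=(d+1)a^2I .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm.acc}]
Let $G=Z_{post}+W$. Then $G$, $\bm{v}$, and $\f^{reg}$ are independent, and
\begin{equation}\label{eq.split}
\y^{out}-\bm{m}_{post}=M_{post}^\top(\f^{reg}-\f)+M_{post}^\top\bm{v}+G^\top\f^{out}.
\end{equation}
We bound the expected norm of each term, add, and divide by $\sqrt L$. The first term has expected norm at most $\|M_{post}\|_2\,\rho$.

For (a), Equation \eqref{eq.moments} bounds the second by $\|M_{post}\|_2\,na$. Since $\E\|Z_{post}\|_F\le\sigma\sqrt{nL}$, the third is bounded by
\[
\E\|G\|_F\cdot\E\|\f^{out}\|_2\le\big(\sigma\sqrt{nL}+nLb\big)\big(\sqrt n\,\psi+na\big).
\]

For (b), we use second moments and Jensen's inequality. By Equation \eqref{eq.moments}, $\E\|M_{post}^\top\bm{v}\|_2^2=(n+1)a^2\|M_{post}\|_F^2$. The entries of $G$ are centered and uncorrelated, with variance $\eta^2=\sigma^2+(nL+1)b^2$, so
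\[
\E\|G^\top\f^{out}\|_2^2=L\eta^2\,\E\|\f^{out}\|_2^2\le L\eta^2 n\big(\psi^2+(n+1)a^2\big).
\]
Take square roots, and note that $\eta\sqrt n\le\sigma\sqrt n+2\sqrt{nL(nL+1)}/\eps_2\le\sigma\sqrt n+(2nL+1)/\eps_2$.
\end{proof}

\subsection{Cost of privacy}\label{s.cost}

For $a=a_\star$, Theorem 3.2 of \cite{RCM23} states that the RMSE is at most
\begin{equation}\label{eq.printed}
\frac{\|M_{post}\|_2}{\sqrt L}\,(\rho+a_\star)+\Big(\sigma\sqrt n+\frac{\sqrt2}{\eps_2}\Big)\big(\sqrt n\,\psi+a_\star\big).
\end{equation}
Its proof takes $\E\|\bm{v}\|_2=a$ and $\E\|W\|_F=b$, without the dimension factor in Equation \eqref{eq.moments}. With the smaller noise scale $a=a_0$, we have $a\sqrt{n+1}\le a_\star$. Theorem \ref{thm.acc}(b) then recovers \eqref{eq.printed} up to two changes: the Frobenius norm in one term, and the coefficient of $1/\eps_2$. The bound \eqref{eq.printed} itself cannot be attained by any choice of private algorithm.

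\begin{proposition}\label{prop.acc}
For every $T_0,L,\lambda,\eps_1,\eps_2$, Algorithm \ref{alg.out} with $a=a_\star$ violates the bound \eqref{eq.printed} on some instance. Moreover, for some values of the parameters, every $(\eps_1+\eps_2,0)$-differentially private algorithm violates it on some instance.
\end{proposition}

\begin{proof}
Throughout, let $n=1$ and $\sigma=0$. For the first claim, take all data to be zero and $\psi=a_\star/4$. Then $\y^{out}=W^\top\bm{v}$, whose RMSE is $2La_\star/\eps_2$ by Equation \eqref{eq.moments}. The value of \eqref{eq.printed} is $\frac54\sqrt2\,a_\star/\eps_2<2a_\star/\eps_2$.

For the second claim, take $T_0=1$, $\lambda=1/10$, $\eps_1=\eps_2=1200$, $\f=1$, and $\psi=1$. For $\bm{u}\in\{\pm1\}^L$, let $X=M=(1,\bm{u}^\top)$, so that $\y_{pre}=1$ and $\bm{m}_{post}=\bm{u}$. Any two of these databases are neighbors. Here $\rho=1/21$ and $a_\star=1/10$, so \eqref{eq.printed} is less than $0.15$ for every $L$.

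Let $Y_{\bm{u}}$ be the output of a private algorithm on the database indexed by $\bm{u}$, and let $Y$ be its output on one fixed such database. If $\|Y-\bm{u}\|_2\le\sqrt L/2$, then $\bm{u}$ disagrees with the signs of $Y$ in at most $L/4$ coordinates, where zero counts as positive. For uniformly random $\bm{u}$ independent of $Y$, this has probability at most $e^{-L/8}$ by Hoeffding's inequality. Hence some fixed $\bm{u}$ has $\Pr[\|Y-\bm{u}\|_2\le\sqrt L/2]\le e^{-L/8}$. Privacy gives
\[
\Pr\big[\|Y_{\bm{u}}-\bm{u}\|_2\le\sqrt L/2\big]\le e^{\eps_1+\eps_2-L/8}.
\]
For large $L$ this is at most $1/2$, and then $RMSE(Y_{\bm{u}})\ge1/4$.
\end{proof}

\section{Privacy and Accuracy of $DPSC_{obj}$}\label{s.obj}

We finish by explaining why the theorems on objective perturbation are not reproved here. The algorithm $DPSC_{obj}$ \cite[Algorithm 3]{RCM23} returns $\y^{obj}=\tilde X_{post}^\top\f^{obj}$, where $\f^{obj}$ minimizes $J(\bm{h})+\frac{\Delta}{2}\|\bm{h}\|_2^2+\beta\bm{\xi}^\top\bm{h}$ over $\R^n$. That is,
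\begin{equation}\label{eq.obj}
\f^{obj}=\big(2X_{pre}X_{pre}^\top+(\lambda+\Delta)I\big)^{-1}\big(2X_{pre}\,\y_{pre}-\beta\bm{\xi}\big).
\end{equation}
Here $\bm{\xi}\sim\mathrm{Lap}_n(1)$ if $\delta=0$, and $\bm{\xi}$ is standard Gaussian if $\delta>0$. The scale $\beta>0$ does not depend on the data. The number $\Delta\ge0$ depends only on $\lambda$, $\eps_1$, and an input parameter $c$, and it is zero when $\eps_1$ is large. The difficulty is that the data determine the spread of $\f^{obj}$ as well as its center.

\begin{proposition}\label{prop.obj}
Let $n=1$, and fix $T_0,L,\lambda,c,\eps_1,\eps_2$.
\begin{enumerate}
\item[(a)] For $\delta=0$ and for all sufficiently small $\delta>0$, $DPSC_{obj}$ is not $(\eps_1+\eps_2,\delta)$-differentially private. Thus \cite[Theorem 3.4]{RCM23} fails.
\item[(b)] If $\delta=\Delta=0$ and $L\ge2$, the accuracy bound of \cite[Theorem 3.5]{RCM23} fails on some instance.
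\end{enumerate}
\end{proposition}

\begin{proof}
For (a), let $\y_{pre}$ and $X_{post}$ be zero, and let $X_{pre}$ be either all zeros or all ones. Write $\eps=\eps_1+\eps_2$, $R=|\xi|\,\|W\|_F$, and $\kappa=1+2T_0/(\lambda+\Delta)>1$. By Equation \eqref{eq.obj}, the statistic $(\lambda+\Delta+2T_0)\|\y^{obj}\|_2/\beta$ equals $\kappa R$ on the first database and $R$ on the second.

Suppose that $\Pr[\kappa R>t]\le e^\eps\Pr[R>t]$ for all $t>0$. Integrating against $pt^{p-1}\,dt$ gives $\kappa^p\,\E R^p\le e^\eps\,\E R^p$ for all $p\ge1$. This is impossible, because $0<\E R^p<\infty$ and $\kappa>1$. So for some $t$,
\[
\gamma:=\Pr[\kappa R>t]-e^\eps\Pr[R>t]>0 .
\]
With Laplace $\xi$, this rules out $\delta=0$. With Gaussian $\xi$, neither $\kappa$ nor the law of $R$ depends on $\delta$, so it rules out every $\delta\in(0,\gamma)$.

For (b), take all data to be zero and $\sigma=0$. The stated bound reduces to $\frac{\sqrt2}{\eps_2}(\psi+2\beta/\lambda)$, for any $\psi>0$. The output is $-\beta\xi W^\top/\lambda$, whose RMSE is $2L\beta/(\lambda\eps_2)$ by Equation \eqref{eq.moments}. Since $2L>2\sqrt2$, this exceeds the bound when $\psi$ is small.
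\end{proof}

\section{Conclusion}

The privacy theorem for synthetic control with output perturbation follows from a norm bound on the Ridge weights and the triangle inequality. Deleting the changed donor gives a stronger form of the theorem, in which the noise scale does not depend on the number of donors. The error bounds still grow with $n$ and $L$, because noise is added to all of $\f^{reg}$ and $X_{post}$. We leave open the optimal error for private synthetic control.

\end{document}
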